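# Sharp convergence rates of the relaxed CQ algorithm under an interior point condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Wang, Li and Yang proved that the relaxed CQ algorithm converges at the rate $O(n^{-\tau/(2(1-\tau))})$ under a Hölderian error bound with exponent $\tau<1$. We determine how far this can be improved when some interior point of $C$ is mapped into the interior of $Q$. Under their hypotheses the rate then becomes $O(n^{-\tau/(1-\tau)})$, and a planar example attains it. If, in addition, each of the two constraints has a Hölderian error bound of its own, as semialgebraic constraints do, then the rate in $\mathbb R^d$ is $O(\exp(-an^{1/d}))$ for some $a>0$. For every $d$ and every $\tau<1$, an example with polyhedral sets shows that the power $1/d$ is optimal. In Hilbert spaces the same upper bound holds with $d$ replaced by a number determined by the angles between approximate normals to the solution set at the limit.

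## 1 Introduction

Let $A:H_1\to H_2$ be a nonzero bounded linear operator between real Hilbert spaces. The split feasibility problem (SFP) of Censor and Elfving [6] asks for a point of
$$S:=C\cap A^{-1}Q, \tag{1.1}$$
which we assume to be nonempty. We consider sets of the form
$$C=\{x: c(x)\le 0\},\qquad Q=\{y: q(y)\le 0\}, \tag{1.2}$$
where $c$ and $q$ are real-valued, convex and bounded on bounded sets. Byrne's CQ algorithm [4] projects onto $C$ and $Q$. Yang's relaxed version [17] projects onto half-spaces containing them.

**Algorithm 1.** Given $x_n$, pick $\xi_n\in\partial c(x_n)$, $\eta_n\in\partial q(Ax_n)$ and $\beta_n\ge0$, and put
$$C_n:=\{x: c(x_n)+\langle\xi_n,x-x_n\rangle\le0\},\qquad Q_n:=\{y: q(Ax_n)+\langle\eta_n,y-Ax_n\rangle\le0\},$$
$$y_n:=x_n-\beta_nA^*(\mathbb I-P_{Q_n})Ax_n,\qquad x_{n+1}:=P_{C_n}y_n .$$

The standard stepsizes satisfy, for some $\sigma>0$, either
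$$\sigma\le\beta_n\le 2\|A\|^{-2}-\sigma \tag{1.3}$$
or, with $0/0:=0$,
$$\beta_n=\rho_n\frac{\|(\mathbb I-P_{Q_n})Ax_n\|^2}{\|A^*(\mathbb I-P_{Q_n})Ax_n\|^2},\qquad \sigma<\rho_n<2-\sigma. \tag{1.4}$$

Weak convergence is treated in [9, 16]. The CQ algorithm converges linearly when the SFP is boundedly linearly regular [15]. Cegielski, Reich and Zalas [5] obtained linear rates for more general CQ-type methods. These include subgradient variants in which the functions have Slater points, that is, take negative values; see also [1].

Zhang, Wang, Li and Yang [18] assumed the *bounded error bound property with exponent* $\tau\in(0,1]$: on each bounded set there is $\gamma>0$ such that
$$\mathrm d_S(x)\le\gamma\big(\max\{[c(x)]_+,[q(Ax)]_+\}\big)^\tau . \tag{1.5}$$
They proved that Algorithm 1 with (1.3) or (1.4) then converges to some $x^*\in S$. The convergence is linear if $\tau=1$, and otherwise
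$$\|x_n-x^*\|=O\big(n^{-\tau/(2(1-\tau))}\big). \tag{1.6}$$
They also suggested that bounded linear regularity is not enough for linear convergence of Algorithm 1. They pointed out that it does not imply (1.5) with $\tau=1$, as functions such as $\mathrm d_C^2$ show [18, Remark 3.2(b)].

We ask how slow Algorithm 1 can be when the sets are well placed and only the functions describing them are degenerate. Our assumption on the sets is the *interior point condition*:
$$\text{there is } \bar z\in\operatorname{int}C \text{ with } A\bar z\in\operatorname{int}Q. \tag{1.7}$$
It implies bounded linear regularity [15, Proposition 2.5]. It does not require Slater points, so it allows squared distances, squared hinge losses and other nonnegative penalties. For $\tau\in(0,1)$ and stepsizes (1.3) or (1.4), the answer is as follows.

| Hypotheses | Worst-case rate | Upper bound | Lower bound |
|---|---|---|---|
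| (1.5) and bounded linear regularity | $n^{-\tau/(2(1-\tau))}$ | [18] | Remark 4.4 |
| (1.5) and (1.7) | $n^{-\tau/(1-\tau)}$ | Theorem 3.4 | Theorem 4.1 |
| (1.7), an error bound for each constraint, $H_1=\mathbb R^d$ | $\exp(-\Theta(n^{1/d}))$ | Theorem 3.5 | Corollary 4.3 |

The first row is included for comparison. It is to be expected from Wang's theorem [14] that Polyak's subgradient method [10] is minimax optimal under error bounds. To our knowledge the other two rows are new.

In the last row the power $1/d$ does not depend on $\tau$, although the convergence is linear at $\tau=1$. The slowdown is caused by sharp corners of $S$. Under the hypotheses of that row, the convergence is linear if all angles between normals to $S$ at the limit are acute (Theorem 3.5). Two normals at an obtuse angle can destroy linear convergence (Theorem 4.2). Theorem 3.5 also gives a stretched exponential rate in Hilbert spaces.

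Section 2 contains the basic estimates and a combinatorial lemma. The upper bounds are proved in Section 3 and the lower bounds in Section 4.

## 2 Preliminaries

We write $\mathbb B(x,r)$ for a closed ball and $N_S(x)$ for the normal cone. Put $g:=q\circ A$, $F_c:=C$ and $F_g:=A^{-1}Q$. The following fact is from [11, p. 46, Lemma 6].

**Proposition 2.1.** *If $\alpha,p>0$ and positive numbers $t_n$ satisfy $t_{n+1}\le t_n(1-\alpha t_n^p)$, then $t_n\le(t_0^{-p}+p\alpha n)^{-1/p}$.*

In Sections 2 and 3 we assume (1.7) and fix $r>0$ with $\mathbb B(\bar z,r)\subseteq S$ and $\mathbb B(A\bar z,r)\subseteq Q$. The sequence $\{x_n\}$ is generated by Algorithm 1 with (1.3) or (1.4). A sequence that enters $S$ is constant from then on, so we assume that no $x_n$ lies in $S$. Put $R:=\|x_0-\bar z\|>r$ and $\mu:=r/(2R)$.

Let
$$b_n:=\|x_n-y_n\|,\qquad a_n:=\|y_n-x_{n+1}\|,\qquad s_n:=a_n+b_n .$$
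If $g(x_n)\le0$, then $b_n=0$. Otherwise $\zeta_n:=A^*\eta_n$ is a nonzero subgradient of $g$ at $x_n$, and the formula for the projection onto a half-space gives
$$y_n=x_n-b_n\frac{\zeta_n}{\|\zeta_n\|},\qquad b_n=\lambda_n\frac{g(x_n)}{\|\zeta_n\|},\qquad \lambda_n:=\beta_n\frac{\|\zeta_n\|^2}{\|\eta_n\|^2}\in(0,2). \tag{2.1}$$
In this case we say that step $n$ contains a *$g$-move* with subgradient $\zeta_n$.

If $a_n>0$, then $\xi_n\ne0$ and $x_{n+1}=y_n-a_n\xi_n/\|\xi_n\|$. We then say that step $n$ contains a *$c$-move* with subgradient $\xi_n$.

The *normal* of a move is its normalized subgradient. For $k<l$, the vector $x_k-x_l$ is a nonnegative combination of the normals of steps $k,\dots,l-1$, and the coefficients sum to $s_k+\dots+s_{l-1}$.

**Lemma 2.2.** *There are $\lambda\in(0,1]$ and $L>0$ for which the following assertions hold.*

(i) *If $\varrho\ge0$ and $\mathbb B(z,\varrho)\subseteq S$, then $\|x_{n+1}-z\|^2\le\|x_n-z\|^2-2\varrho s_n$.*

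(ii) *We have $\max\{c(x_n),g(x_n)\}\le Ls_n/\lambda$. For $f\in\{c,g\}$, an $f$-move of step $n$ with subgradient $\xi$ and normal $u$ satisfies*
$$f(x_n)\le\frac{\|\xi\|s_n}{\lambda}\qquad\text{and}\qquad \langle u,z-x_n\rangle\le\frac{f(z)}{\|\xi\|}+s_n\quad\text{for all } z\in H_1. \tag{2.2}$$

(iii) *The sequence converges strongly to some $x^*\in S$, and*
$$\|x_n-x^*\|\le\sum_{k\ge n}s_k\le\frac{2R}{r}\,\mathrm d_S(x_n).$$

(iv) *For each $\delta>0$ there is $n_0$ such that every normal $u$ of a step $n\ge n_0$ satisfies $\langle u,z-x^*\rangle\le\delta$ for all $z\in S$, and any finitely many such normals satisfy*
$$\Big\|\sum_i\alpha_iu_i\Big\|\ge\mu\sum_i\alpha_i\qquad(\alpha_i\ge0). \tag{2.3}$$

*Proof.* (i) For a $g$-move with normal $u$, the subgradient inequality at the point $z+\varrho u\in S$ gives
$$\langle u,x_n-z\rangle\ge g(x_n)/\|\zeta_n\|+\varrho\ge b_n/2+\varrho.$$
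Hence $\|y_n-z\|^2\le\|x_n-z\|^2-2\varrho b_n$. For a $c$-move with normal $u$, the inclusion $z+\varrho u\in C_n$ gives $\langle u,x_{n+1}-z\rangle\ge\varrho$. Hence $\|x_{n+1}-z\|^2\le\|y_n-z\|^2-2\varrho a_n$.

(ii) By (i), the sequence stays in $\mathbb B(\bar z,R)$. So $\|\xi_n\|$ and $\|A^*\eta_n\|$ have a common bound $L$.

Suppose $g(x_n)>0$. Since $A\bar z+r\eta_n/\|\eta_n\|\in Q_n$, we have $r\|\eta_n\|\le\langle\zeta_n,x_n-\bar z\rangle\le R\|\zeta_n\|$. Thus $\lambda_n\ge\lambda:=\min\{1,\sigma r^2/R^2\}$ under (1.3). The same holds under (1.4), where $\lambda_n=\rho_n$. Therefore $0<g(x_n)\le\|\zeta_n\|s_n/\lambda$.

Next, $c(x_n)\le\langle\xi_n,x_n-x_{n+1}\rangle$, with equality if $a_n>0$. So $c(x_n)\le\|\xi_n\|s_n$ always, and $|c(x_n)|\le\|\xi_n\|s_n$ for a $c$-move. These estimates and the subgradient inequality prove (ii).

(iii) Let $d:=\mathrm d_S(x_n)$, $t:=d/R\le1$ and $z:=(1-t)P_Sx_n+t\bar z$. Then $\mathbb B(z,tr)\subseteq S$ and $\|x_n-z\|\le2d$. Summing (i) gives $2tr\sum_{k\ge n}s_k\le4d^2$. So the sequence converges and satisfies the stated bound. Its limit lies in $S$ by (ii).

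(iv) For $z\in S$, (2.2) gives $\langle u,z-x^*\rangle\le s_n+\|x_n-x^*\|$. This is at most $\min\{\delta,r/2\}$ for large $n$. Taking $z=\bar z+ru$, we get $\langle u,x^*-\bar z\rangle\ge r/2$. Since $\|x^*-\bar z\|\le R$, (2.3) follows. □

Assertions (i) and (iii) are a quantitative form of the classical fact that a Fejér monotone sequence has finite length if its target set has an interior point [2, Proposition 5.10]. The next lemma is the main tool for Theorem 3.5.

**Lemma 2.3.** *For each $\delta\in(0,1)$ there is an integer $K$ with the following property. Let $T\ge1$ and $m\ge2$ be integers. Consider at least $KTm$ compact subintervals of $[0,e^T]$ with disjoint interiors. Suppose that each interval $J$ has length $|J|\ge e^{-T}$ and carries a weight $G_J\in[e^{-T},e^T]$. Then one can select $m$ of the intervals and a number $Y>0$ such that*
$$|J|\le Y/G_J\le\delta\operatorname{dist}(J,J')$$
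*for any two distinct selected intervals $J,J'$.*

*Proof.* Fix an integer $P$ with $\log P\ge2+4\log(2/\delta)$. Put $K:=13P$ and $k:=6Tm$. List the intervals from left to right, divide the first $(2k+1)P$ of them into consecutive groups of $P$, and keep a shortest member of each group. Denote the lengths, midpoints and weights of the kept intervals by $\ell_i,p_i,G_i$, for $0\le i\le2k$.

Let $m_i\ge1$ be the difference between the positions of the kept intervals $i$ and $i-1$ in the original list. Every interval between them has length at least $\min\{\ell_{i-1},\ell_i\}$. Hence
$$p_i-p_{i-1}\ge\tfrac12\max\{\ell_{i-1},\ell_i\}+\tfrac12m_i\min\{\ell_{i-1},\ell_i\}\ge\sqrt{m_i\ell_{i-1}\ell_i}.$$
Since $m_{2i-1}+m_{2i}\ge P+1$, we have $m_{2i-1}m_{2i}\ge P$. Therefore
$$\prod_{i=1}^{2k}(p_i-p_{i-1})\ge\frac{P^{k/2}}{\sqrt{\ell_0\ell_{2k}}}\prod_{i=0}^{2k}\ell_i. \tag{2.4}$$

Order the midpoints by weight, breaking ties arbitrarily, and let $p_{i^*}$ be the heaviest. For $i\ne i^*$, let $d_i$ be the distance from $p_i$ to the nearest heavier midpoint. We claim that
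$$\prod_{i\ne i^*}d_i\ge\prod_{i=1}^{2k}(p_i-p_{i-1}). \tag{2.5}$$
Delete the lightest midpoint $p_i$. This changes no other $d_j$. If $p_i$ is the first or last point, a gap of length $d_i$ disappears. Otherwise two gaps, the smaller of which is $d_i$, are replaced by their sum. In both cases the old product of gaps is at most $d_i$ times the new one. Induction gives (2.5).

By (2.4) and (2.5),
$$\sum_{i\ne i^*}\log(d_i/\ell_i)\ge\frac k2\log P-2T.$$
For $i\ne i^*$ consider the possibly empty interval
$$\{t:\ \log(G_i\ell_i)\le t\le\log(\delta G_id_i/2)\}\subseteq[-2T,2T].$$
The total length of these intervals is at least
$$\frac k2\log P-2k\log(2/\delta)-2T\ge k-2T\ge4Tm.$$
So some number $\log Y$ lies in $m$ of them. Select the corresponding indices.

If $i,j$ are selected and $j$ is the heavier, then $\ell_i\le Y/G_i$ and $\ell_j\le Y/G_j\le Y/G_i$. Moreover, $|p_i-p_j|\ge d_i\ge2Y/(\delta G_i)$. The distance between the two intervals is therefore at least $Y/(\delta G_i)\ge Y/(\delta G_j)$. □

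## 3 Convergence rates under the interior point condition

We need a stronger form of (1.5) and a measure of how sharp a corner of $S$ is.

**Definition 3.1.** The SFP has the *separate error bound property with exponent* $\tau\in(0,1]$ if, on each bounded subset of $H_1$, there is $\gamma>0$ such that
$$\mathrm d_{F_f}(x)\le\gamma[f(x)]_+^\tau\qquad\text{for } f=c \text{ and for } f=g. \tag{3.1}$$

**Definition 3.2.** Let $x\in S$ and $\delta>0$. A *$\delta$-normal* at $x$ is a unit vector $u$ with $\langle u,z-x\rangle\le\delta$ for all $z\in S$. A *$\delta$-frame* is a finite list of $\delta$-normals whose pairwise inner products are at most $\delta$. The *corner index* $\kappa(x)$ is the largest $m$ such that a $\delta$-frame of size $m$ exists at $x$ for every $\delta>0$.

**Remark 3.3.** (a) In finite dimensions, semialgebraic $c$ and $q$ satisfy (3.1) on each bounded set, with some exponent, by the Łojasiewicz inequality [3, Corollary 2.6.7]. This suffices below, since error bounds are used only on $\mathbb B(\bar z,R)$.

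(b) Under (1.7), property (3.1) implies (1.5) with the same exponent. Indeed, let $d:=\max_f\mathrm d_{F_f}(x)>0$ and $z:=(rx+d\bar z)/(r+d)$. For each $f$, the point $z$ is a convex combination of $P_{F_f}x$ and $\bar z+r(x-P_{F_f}x)/d$. Hence $z\in S$, and $\mathrm d_S(x)\le d\|x-\bar z\|/r$.

(c) The corner index is finite. A $\delta$-frame $u_1,\dots,u_m$ satisfies
$$m(r-\delta)\le\Big\langle\sum_i u_i,x-\bar z\Big\rangle\le\sqrt{m+m^2\delta}\,\|x-\bar z\|,$$
so $\kappa(x)\le\|x-\bar z\|^2/r^2$.

(d) In finite dimensions, compactness shows that $\kappa(x)$ is the largest number of unit vectors in $N_S(x)$ with pairwise nonpositive inner products. Thus, at a boundary point, $\kappa(x)=1$ exactly when all angles between normals are acute. This includes every smooth boundary point.

**Theorem 3.4.** *Suppose that (1.7) holds and that (1.5) holds with $\tau\in(0,1)$. Then every sequence generated by Algorithm 1 with (1.3) or (1.4) converges strongly to some $x^*\in S$, and*
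$$\|x_n-x^*\|=O\big(n^{-\tau/(1-\tau)}\big).$$

*Proof.* Let $t_n:=\sum_{k\ge n}s_k$. By Lemma 2.2(ii), (1.5) and Lemma 2.2(iii),
$$t_n-t_{n+1}=s_n\ge\frac\lambda L\Big(\frac{\mathrm d_S(x_n)}{\gamma}\Big)^{1/\tau}\ge\frac\lambda L\Big(\frac{r\,t_n}{2R\gamma}\Big)^{1/\tau}.$$
Apply Proposition 2.1 with $p=1/\tau-1$, and use $\|x_n-x^*\|\le t_n$. □

The following is our main theorem.

**Theorem 3.5.** *Suppose that (1.7) and the separate error bound property hold. Let $\{x_n\}$ be generated by Algorithm 1 with (1.3) or (1.4). Let $x^*$ be its limit and $\kappa:=\kappa(x^*)$. Then there are $M,a>0$, which may depend on the sequence, such that*
$$\|x_n-x^*\|\le M\exp\big(-a\,n^{1/\nu}\big)\qquad\text{for all } n, \tag{3.2}$$
*where one may take*

(i) *$\nu=\max\{1,\dim N_S(x^*)\}\le\dim H_1$, if $H_1$ is finite-dimensional;*

(ii) *$\nu=\max\{1,2\kappa-2\}$, in any Hilbert space;*

(iii) *$\nu=\max\{1,\kappa\}$, if one of the sequences $\{c(x_n)\}$ and $\{q(Ax_n)\}$ is eventually nonpositive.*

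*In (iii), the separate error bound property may be replaced by (1.5). In particular, (ii) gives linear convergence when $\kappa=1$, whatever the exponent $\tau$.*

The idea is as follows. There are only logarithmically many relevant scales of function values, so a long run must return to the same scale many times. By convexity, the displacement between two such returns cannot make an appreciably acute angle with the normal used at the later one. Each new direction found in this way costs a bounded number of logarithmic factors, and only finitely many such directions are available.

*Proof.* As before, assume that no $x_n$ lies in $S$. Then every step contains a move. Lemma 2.2(iv) shows that $\kappa\ge1$, and that $N_S(x^*)\neq\{0\}$ in finite dimensions.

**Step 1. Reduction to a counting problem.** In all cases there is $\gamma$ such that (1.5) and (3.1) hold at $x_n$ for all large $n$. Under the separate error bound property, use Remark 3.3(b). In case (iii) under (1.5), inequality (3.1) is trivial for the function that is nonpositive, and it follows from $\mathrm d_{F_f}\le\mathrm d_S$ for the other.

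Let $\delta\in(0,1)$ be a constant, to be chosen in Steps 3 and 4. Take $n_0$ so large that these error bounds, Lemma 2.2(iv) and, in case (iii), the sign condition hold from $n_0$ on.

Fix $N>n_0$ and put $\varepsilon:=\mathrm d_S(x_N)$. Since $\mathrm d_S(x_n)$ is nonincreasing, Lemma 2.2(ii) gives
$$s_n\ge\varepsilon_1:=\lambda L^{-1}(\varepsilon/\gamma)^{1/\tau}\qquad(n_0\le n<N).$$
Put $\theta:=\gamma^{-1/\tau}\varepsilon_1^{1/\tau-1}$ and $h_f:=\max\{f,\theta\,\mathrm d_{F_f}\}$. Give a move with subgradient $\xi$ the *weight* $G:=\max\{\|\xi\|,\theta\}$. Every $f$-move of a step $n\in[n_0,N)$, with normal $u$ and weight $G$, satisfies
$$h_f(x_n)\le Gs_n/\lambda,\qquad \langle u,z-x_n\rangle\le h_f(z)/G+s_n\quad(z\in H_1). \tag{3.3}$$

For the first inequality, use (2.2) and the following observation. If $\mathrm d_{F_f}(x_n)\le\varepsilon_1$, then $\theta\,\mathrm d_{F_f}(x_n)\le Gs_n$. Otherwise $\theta\,\mathrm d_{F_f}(x_n)\le f(x_n)$ by (3.1). For the second inequality, apply (2.2) to $z$ if $G=\|\xi\|$, and to $P_{F_f}z$ if $G=\theta$.

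Choose an integer $T\ge1$ such that $\sum_ns_n\le e^T$, $\varepsilon_1\ge e^{-T}$ and all weights lie in $[e^{-T},e^T]$. We can take $T=O(1+|\log\varepsilon|)$. It suffices to prove
$$N-n_0=O(T^\nu), \tag{3.4}$$
where all implied constants are independent of $N$. Indeed, (3.4) gives $\mathrm d_S(x_N)\le\exp(-aN^{1/\nu})$ for some $a>0$ and all large $N$. Then Lemma 2.2(iii) gives (3.2).

**Step 2. Merging windows.** A *window* is a nonempty set $W$ of consecutive integers in $[n_0,N)$. Its *length* is $\Lambda(W):=\sum_{n\in W}s_n$.

A *marking* of a family of disjoint windows chooses one move in each window, all for the same function $f$. The marking is *calibrated* if there is one number $Y>0$ such that, in every window $W$ of the family, the step $j$ and weight $G$ of the marked move satisfy
$$\lambda h_f(x_j)\le Y\le G\Lambda(W).$$

For windows $W<W'$, their *hull* is the smallest window containing both. Their *direction* is $D:=E/\|E\|$, where $E:=x_{\min W}-x_{\min W'}$. By (2.3), $E\ne0$.

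*Claim.* There is an integer $K_1$, independent of $N$, with the following property. Suppose that at least $(K_1T)^km$ disjoint windows carry $k\ge1$ arbitrary markings and any number of calibrated markings. Then one can choose $m$ pairs $W<W'$ of these windows, with disjoint hulls, such that:

(a) For each marking, with function $f$, every $f$-move in $W'$ whose weight is at least that of the marked move of $W'$ has normal $u'$ with $\langle u',D\rangle\le\delta$. The normal $u$ of the marked move of $W$ satisfies $\langle u,D\rangle\ge-\delta$.

(b) If $f\in\{c,g\}$ and $f(x_{\min W})\le0$, then every $f$-move in $W'$ has normal $u'$ with $\langle u',D\rangle\le\delta$.

(c) If each hull inherits the marked moves of its window $W'$, then all resulting markings of the hulls are calibrated.

To prove the claim, put $\delta':=\lambda\mu\delta/4$. Identify a window $W$ with the interval
$$\Big[\sum_{n<\min W}s_n,\ \sum_{n\le\max W}s_n\Big].$$
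Let $K$ be the constant of Lemma 2.3 for $\delta'$, and put $K_1:=2K$. Apply that lemma $k$ times in succession, using the weights of the $k$ arbitrary markings, so that $2m$ windows remain.

Take two remaining windows, and let $\Delta$ be the sum of the $s_n$ strictly between them. For each marking there is a number $Y$, independent of the two windows, such that each of them, say $V$ with marked step $j$ and weight $G$, satisfies
$$\Lambda(V)\le\delta'\Delta,\qquad \lambda h_f(x_j)\le Y\le\delta'G\Delta. \tag{3.5}$$
For an arbitrary marking, this follows from Lemma 2.3 and from $\lambda h_f(x_j)\le G\Lambda(V)$, which is a consequence of (3.3). For a calibrated marking, it follows from the definition and the first inequality in (3.5).

Pair the remaining windows consecutively. Then (c) follows from (3.5), because the hull has length at least $\Delta$. By (2.3), $\|E\|\ge\mu\Delta$.

Let $j$ be the marked step of $W$. Consider a move in $W'$ as in (a), with step $j'$, weight $G'$ and normal $u'$. By (3.3) and (3.5),
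$$\begin{aligned}\langle u',E\rangle&\le\langle u',x_j-x_{j'}\rangle+\Lambda(W)+\Lambda(W')\\&\le h_f(x_j)/G'+3\delta'\Delta\le4\delta'\Delta/\lambda\le\delta\|E\|.\end{aligned}$$
Exchanging the two windows gives $\langle u,-E\rangle\le\delta\|E\|$. This proves (a). For (b), apply (2.2) with $z=x_{\min W}$ to get $\langle u',E\rangle\le2\Lambda(W')\le\delta\|E\|$. The claim is proved.

We shall also use the following consequence of (2.3). The vector $E$ has the form $\sum\alpha_iu_i$, where the $u_i$ are normals of moves in the hull, $\alpha_i>0$, and $\mu\sum\alpha_i\le\|E\|\le\sum\alpha_i$. By averaging,
$$\max_i\langle u_i,D\rangle\ge\mu,\qquad\text{and}\qquad \min_i\langle y,u_i\rangle\le\delta\ \text{ whenever }\langle y,D\rangle\le\delta. \tag{3.6}$$

**Step 3. Proof of (i).** Let $d:=\dim N_S(x^*)$. Choose $\delta$ so small that there are no $\delta$-normals $w_1,\dots,w_{d+1}$ at $x^*$ and unit vectors $D_1,\dots,D_d$ with
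$$|\langle w_l,D_i\rangle|\le2\delta\quad(l\le i),\qquad\langle w_{i+1},D_i\rangle\ge\mu\qquad(1\le i\le d). \tag{3.7}$$
Such a $\delta$ exists. Otherwise, letting $\delta\to0$ and passing to a subsequence would give $d+1$ linearly independent vectors in $N_S(x^*)$.

Partition the unit sphere of $H_1$ into finitely many cells of diameter at most $\delta$, say $B$ of them. Start from the $N-n_0$ windows consisting of one step, and choose a move in each. Keep a fraction at least $1/(2B)$ of the windows so that the chosen moves have the same function and their normals lie in one cell. These moves form the first marking. Let $w_1$ be one of their normals.

Suppose that we have a family with $i$ markings, the first $i-1$ of which are calibrated, and that the normals of the $l$-th marking lie within $\delta$ of $w_l$ for each $l\le i$. Apply the claim with $k=1$ and pass to the hulls. By (c), all $i$ markings are now calibrated. By (a), each direction $D$ satisfies $|\langle w_l,D\rangle|\le2\delta$ for $l\le i$.

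By (3.6), each hull contains a move whose normal $v$ satisfies $\langle v,D\rangle\ge\mu$. Keep a fraction at least $1/(2B)$ of the hulls so that these moves share a function and a cell. They form marking $i+1$. Let $w_{i+1}$ and $D_i$ be the vectors $v$ and $D$ of one retained hull.

If $N-n_0\ge2B(2BK_1T)^d$, this can be done for $i=1,\dots,d$, and it produces (3.7). That is impossible, so (3.4) holds with $\nu=d$.

**Step 4. Proof of (ii) and (iii).** Choose $\delta_0\in(0,1)$ such that no $\delta_0$-frame at $x^*$ has size $\kappa+1$, and put $\delta:=\mu\delta_0$. Let $\mathcal U(W)$ be the set of unit vectors that are nonnegative combinations of normals of moves in $W$.

By (2.3), if all these normals have inner product at most $\delta$ with some vector, then all members of $\mathcal U(W)$ have inner product at most $\delta_0$ with it. In particular, $\mathcal U(W)$ consists of $\delta_0$-normals.

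Define the *rank* of $W$ as the largest size of a $\delta_0$-frame in $\mathcal U(W)$. It lies between $1$ and $\kappa$. The direction $D$ of a pair $W<W'$ belongs to the set $\mathcal U$ of their hull. Hence:

(R) If $\langle u',D\rangle\le\delta$ for the normal $u'$ of every move in $W'$, then the hull has larger rank than $W'$.

In case (iii), one function is nonpositive at all $x_n$ with $n\ge n_0$, and every such step contains a move for the other function $f$. In each window, mark an $f$-move of least weight. By (a), (b) and (R), any $K_1Tm$ disjoint windows of rank at least $i$ yield $m$ disjoint windows of rank at least $i+1$. Starting from single steps, we obtain $N-n_0<(K_1T)^\kappa$. This proves (iii).

In the general case, first keep at least a third of the windows so that the same set of functions has moves in each of them. For each function in this set, mark a move of least weight. The claim with $k\le2$, together with (R), gives:

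(R′) Any $3(K_1T)^2m$ disjoint windows of rank at least $i$ yield $m$ disjoint windows of rank at least $i+1$.

The first two increases of rank are cheaper. At least half of the single steps contain a move for the same function. Mark these moves and apply the claim with $k=1$. The hulls carry a calibrated marking whose normal $u$ satisfies $\langle u,D\rangle\le\delta$, so they have rank at least $2$.

By (3.6), each hull contains a move with normal $v$ such that $\langle u,v\rangle\le\delta$. Keep at least half of the hulls so that these moves have the same function, and use them as a second marking. Apply the claim again with $k=1$. By (a), the two marked normals of $W'$ and the new direction form a $\delta_0$-frame. So the new hulls have rank at least $3$.

It follows that $N-n_0<2K_1T$ if $\kappa=1$. If $\kappa\ge2$, then (R′) gives
$$N-n_0<(2K_1T)^2\big(3(K_1T)^2\big)^{\kappa-2}.$$
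This is (3.4) with $\nu=\max\{1,2\kappa-2\}$. □

**Remark 3.6.** (a) The sign condition in (iii) holds if $c(x^*)<0$, if $q(Ax^*)<0$, or if $c$ is affine.

(b) For one constraint on the real line, Algorithm 1 is Newton's method for a convex equation. There a logarithmic iteration bound follows from Radzik's observation [13] that the product of the value and the slope falls by a factor of at least four at each step. In higher dimensions this product can increase.

(c) Angles between normals also play a central role in Goffin's analysis of the relaxation method for linear inequalities [7]. The exact sublinear rates for alternating projections in [12] come from tangency of the sets. Condition (1.7) excludes tangency, and the slow convergence in Theorems 4.1 and 4.2 is due to the functions describing the sets.

## 4 Lower bounds

We first show that Theorem 3.4 is sharp. The same example shows that (1.5) cannot replace the separate error bound property in Theorem 3.5(i) and (ii).

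**Theorem 4.1.** *For each $\tau\in(0,1)$ there is an SFP in $\mathbb R^2$, with $A=\mathbb I$ and polyhedral $C$ and $Q$, that satisfies (1.7) and (1.5) with exponent $\tau$ and has the following property. For a nonempty open set of initial points and all stepsizes $\beta_n\in[0,2]$,*
$$\liminf_{n\to\infty}n^{\tau/(1-\tau)}\,\mathrm d_S(x_n)>0 .$$
*This covers all stepsizes satisfying (1.3) or (1.4).*

*Proof.* Let $p:=1/\tau$ and $\bar t:=p^{-1/(p-1)}<1$. Define $\varphi(t):=0$ for $t\le0$ and
$$\varphi(t):=\exp\Big(-\frac{t^{1-p}}{p-1}\Big)\qquad(0<t\le\bar t),$$
and continue $\varphi$ along its tangent for $t>\bar t$. On $(0,\bar t)$ we have $\varphi'=t^{-p}\varphi$ and $\varphi''=(t^{-2p}-pt^{-p-1})\varphi\ge0$. So $\varphi$ is convex.

With $u:=(1,0)$ and $v:=(-1,1)/\sqrt2$, put
$$c(x):=\varphi(\langle u,x\rangle),\qquad q(x):=\max\big\{\langle v,x\rangle,\ \tfrac12[\langle u,x\rangle]_+^p\big\}.$$
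Then $S=Q=\{x:\langle u,x\rangle\le0,\ \langle v,x\rangle\le0\}\subseteq C$, and (1.7) holds. By Hoffman's bound [8], $\mathrm d_S(x)$ is at most a constant times $\max\{(2q(x))^\tau,q(x)\}$. This gives (1.5).

Write $t_n:=\langle u,x_n\rangle$ and $w_n:=\langle v,x_n\rangle$, and suppose that
$$0<t_n<\bar t,\qquad w_n>t_n^p/2. \tag{4.1}$$
Then $\eta_n=v$, $y_n=x_n-\beta_nw_nv$ and $C_n=\{x:\langle u,x\rangle\le t_n-t_n^p\}$. Since $\langle u,v\rangle=-1/\sqrt2$, we get $x_{n+1}=y_n-(t_n^p+\beta_nw_n/\sqrt2)u$. Thus
$$t_{n+1}=t_n-t_n^p,\qquad w_{n+1}=(1-\beta_n/2)w_n+t_n^p/\sqrt2 .$$
So (4.1) holds for all $n$ if it holds for $n=0$. In that case $t_n\to0$ and $t_{n+1}^{1-p}-t_n^{1-p}\to p-1$. Therefore
$$\mathrm d_S(x_n)\ge t_n\sim((p-1)n)^{-1/(p-1)}.$$
Finally, $1/(p-1)=\tau/(1-\tau)$. □

The constraint $c\le0$ in this example is redundant. If $c$ is replaced by the constant $-1$, the solution set is unchanged, and Theorem 3.5 gives the rate $O(\exp(-a\sqrt n))$ for stepsizes (1.3) or (1.4).

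The next result shows that stretched exponential convergence can occur at every sufficiently sharp corner of every convex set with an interior point.

**Theorem 4.2.** *Let $C\subseteq H_1$ be closed and convex with nonempty interior, and let $x^*\in C$. Let $v_1,\dots,v_m\in N_C(x^*)$ be unit vectors with $\langle v_i,v_l\rangle<0$ for $i\ne l$. Given $\tau\in(0,1)$, choose $1<p_1<\dots<p_m<1/\tau$ and describe $C$ by*
$$c(x):=\max\big\{\mathrm d_C(x)^{1/\tau},\ [\langle v_1,x-x^*\rangle]_+^{p_1},\dots,[\langle v_m,x-x^*\rangle]_+^{p_m}\big\}.$$
*Let $A$ and $q$ satisfy $q(Ax^*)<0$. Then (1.7) and the separate error bound property with exponent $\tau$ hold. Moreover, there are initial points arbitrarily close to $x^*$ for which Algorithm 1 generates the same sequence for all choices of subgradients and stepsizes. This sequence converges to $x^*$, and for some $b>0$,*
$$\|x_n-x^*\|\ge\exp(-b\,n^{1/m})\qquad\text{for all large } n.$$

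*Proof.* The function $c$ is convex and bounded on bounded sets. It satisfies $\{c\le0\}=C$ and $\mathrm d_C\le c^\tau$. If $g(x)>0$, convexity along the segment from $x$ to $x^*$ gives $\mathrm d_{F_g}(x)\le g(x)\|x-x^*\|/|g(x^*)|$. Hence (3.1) holds on bounded sets. Any interior point of $C$ close to $x^*$ satisfies (1.7).

The $v_i$ are linearly independent, by the following standard argument. A dependence can be written as $\sum_{i\in I}\alpha_iv_i=\sum_{i\notin I}\alpha_iv_i$ with $\alpha_i\ge0$. The inner product of the two sides is nonpositive, so both sides vanish. Since $\langle v_i,x^*-\bar z\rangle>0$ for $\bar z\in\operatorname{int}C$, all $\alpha_i$ are zero.

*The iteration.* Put $t_i(x):=\langle v_i,x-x^*\rangle$ and
$$\Omega:=\{x\in x^*+\operatorname{span}\{v_1,\dots,v_m\}:\ t_i(x)>0\text{ for all }i,\ \|x-x^*\|<\varepsilon_0\}.$$
There is $\omega>0$, independent of $\varepsilon_0$, with $\omega\|x-x^*\|\le\max_it_i(x)\le\|x-x^*\|$ on $\Omega$. Choose $\varepsilon_0<1$ so small that on $\Omega$ we have $g<0$ and
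$$\mathrm d_C(x)^{1/\tau}\le\|x-x^*\|^{1/\tau}<(\omega\|x-x^*\|)^{p_m}\le\max_it_i(x)^{p_i}.$$

If the last maximum is attained by a single index $i$, then $c$ is differentiable at $x$. Algorithm 1 then makes the *$i$-step*
$$x\mapsto x-\frac{t_i(x)}{p_i}v_i.$$
This step multiplies $t_i$ by $1-1/p_i\ge\vartheta:=1-1/p_1$. It increases every other $t_l$ by at least $\alpha t_i(x)$, where $\alpha\in(0,1)$ is a constant. It does not increase $\|x-x^*\|$. In particular it maps $\Omega$ into $\Omega$.

In the coordinates $(t_1,\dots,t_m)$, each $i$-step is an invertible linear map, and the ties $t_i^{p_i}=t_l^{p_l}$ form a null set. So for almost every $x_0\in\Omega$ no tie ever occurs. Fix such an $x_0$. The sequence is then unique, and by Lemma 2.2 it converges to a point of $C\cap\overline\Omega=\{x^*\}$.

*Counting steps.* Choose $\chi>0$ with $1+m\chi\le p_i/p_{i-1}$ for $2\le i\le m$, and put $e_i:=1+(m-i+1)\chi$. Let $n$ be large, and define $\varepsilon$ by $\|x_n-x^*\|=\varepsilon^{1+\chi}$. Let $k$ be the first index with $\|x_k-x^*\|\le\varepsilon$. Then $1\le k\le n$. Since a step from $x$ has length at most $\|x-x^*\|/p_1$, we have $\|x_k-x^*\|\ge\vartheta\varepsilon$.

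Call an $i$-step at a time $j\in[k,n)$ *large* if $t_i(x_j)>\varepsilon^{e_i}$, and let $N_i$ be the number of large $i$-steps. Put
$$Z:=\frac{\chi\log(1/\varepsilon)}{2\log(1/\vartheta)} .$$

Some $i$ satisfies $t_i(x_k)\ge\omega\vartheta\varepsilon>t_i(x_n)$. So an $i$-step occurs in $[k,n)$, and at the first one we have $t_i\ge\omega\vartheta\varepsilon$. Whether or not $i=m$, it follows that $t_m\ge\alpha\omega\vartheta\varepsilon$ at some time in $[k,n]$. On the other hand, $t_m(x_n)\le\varepsilon^{e_m}$. The coordinate $t_m$ decreases only at $m$-steps, each of which multiplies it by at least $\vartheta$. All $m$-steps taken from that time until $t_m$ first falls to $\varepsilon^{e_m}$ or below are large. Hence $N_m\ge Z$ when $n$ is large.

Now let $i\ge2$. Just after a large $i$-step we have $t_{i-1}\ge\alpha\varepsilon^{e_i}$. At the next large $i$-step we have $t_{i-1}^{p_{i-1}}\le t_i^{p_i}\le\varepsilon^{p_i}$, and so $t_{i-1}\le\varepsilon^{e_{i-1}}=\varepsilon^{e_i+\chi}$. By the same argument, at least $Z$ large $(i-1)$-steps lie between the two. Thus $N_{i-1}\ge(N_i-1)Z$.

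For large $n$ we conclude that $n\ge N_1\ge(Z/2)^m$. Since $Z$ is a fixed positive multiple of $\log(1/\|x_n-x^*\|)$, the theorem follows. □

**Corollary 4.3.** *Let $d\ge1$ and $\tau\in(0,1)$. There is an SFP in $\mathbb R^d$ with polyhedral sets, satisfying (1.7) and the separate error bound property with exponent $\tau$, with the following property. For every initial point in a set of positive measure and all stepsizes, there are $a,b>0$ with*
$$\exp(-b\,n^{1/d})\le\|x_n-x^*\|\le\exp(-a\,n^{1/d})\qquad\text{for all large } n.$$

*Proof.* Let $\mathbf e_1,\dots,\mathbf e_d$ be the standard basis and $\mathbf 1$ its sum. Let $v_i$ be the normalization of $\mathbf e_i-\mathbf 1/(2d)$. These vectors have pairwise negative inner products, and $\langle v_i,\mathbf 1\rangle>0$. So the cone $C:=\{x:\langle v_i,x\rangle\le0\text{ for all }i\}$ has an interior point. Take $x^*=0$, $A=\mathbb I$ and $q\equiv-1$. The proof of Theorem 4.2 gives the lower bound for almost every $x_0\in\Omega$, and Theorem 3.5(i) gives the upper bound. □

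The cone in this proof has corner index $d$ at the origin, and so does its product with any Hilbert space. Hence Theorem 3.5(iii) is sharp for every $\kappa$, and Theorem 3.5(ii) is sharp for $\kappa\le2$. In an infinite-dimensional space no single $\nu$ works for all problems.

**Remark 4.4.** If (1.7) is weakened to bounded linear regularity, then (1.6) cannot be improved, even under the separate error bound property. In $\mathbb R^2$ take $p:=1/\tau>1$, $c(t,w):=|t|^p+|w|$, $A=\mathbb I$ and $q\equiv-1$. Then $S=C=\{0\}$, and both properties hold.

Suppose that $t>0$ is small and $0<|w|\le2t^p$. With $h:=pt^{p-1}$, the next iterate $(t',w')$ satisfies
$$t>t'=t-h\,\frac{t^p+|w|}{1+h^2}\ge t-3pt^{2p-1},\qquad 0<|w'|=\frac{t^p-h^2|w|}{1+h^2}\le t^p\le2(t')^p .$$
So these conditions persist, and $t^{2-2p}$ increases by a bounded amount at each step. Therefore $\|x_n\|$ is at least a positive constant times $n^{-1/(2p-2)}=n^{-\tau/(2(1-\tau))}$.

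## 5 Conclusion

Under the interior point condition, the exponent in the rate of [18] can be doubled, and no further improvement follows from their error bound. If each constraint has its own Hölderian error bound, the worst-case rate in $\mathbb R^d$ is $\exp(-\Theta(n^{1/d}))$ for every $\tau<1$. Thus linear convergence can fail even for polyhedral sets satisfying (1.7), which confirms the expectation expressed in [18].

Two questions remain open. For two constraints in high dimension and $\kappa\ge3$, we have shown only that the best $\nu$ depending on $\kappa$ alone lies between $\kappa$ and $2\kappa-2$. Also, Theorem 4.2 needs strictly obtuse angles, so it does not determine the rate at corners whose index is attained only with right angles.
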